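# Learning Without Data Alignment: Global Convergence of Backpropagation Through Time in Linear Recurrent Networks of Every Sufficient Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of learning in linear recurrent neural networks (RNNs) often assume data alignment: the teacher splits into non-interacting modes, and the student starts out lined up with them. We remove both assumptions for backpropagation through time (BPTT). We prove that gradient flow on a dense student, with no projection, penalty or noise, converges to the teacher from almost every small initialization, as soon as the student has as many neurons as the teacher. This holds for every stable teacher whose input and output matrices have rank equal to its order. It also holds for almost every stable teacher with any numbers of inputs, outputs and neurons. As the initialization shrinks, the active part of the solution approaches the teacher's minimum-norm realization, so data alignment emerges whenever the teacher is mode-aligned. One-step truncated BPTT has no such guarantee: it almost surely fails on an open set of fully observed two-neuron teachers with interacting modes.

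## 1. Introduction

Linear RNNs are a standard setting for asking how recurrent circuits learn, and what is lost when exact gradients are replaced by local rules. Following Saxe et al. (2014) and Proca et al. (2025), Williams, Payeur and Lajoie (2026) compared BPTT with local rules under data alignment, which reduces learning to independent three-dimensional systems. They identified this assumption as their main limitation and raised two issues. Randomly initialized students became aligned in their simulations, for unknown reasons. Also, one-step truncated BPTT (tBPTT) behaved like BPTT, which led them to suggest that interactions between modes matter for temporal credit assignment.

Both issues depend on a more basic question: does BPTT learn a linear teacher when nothing is aligned? Hardt et al. (2018) proved polynomial-time convergence of projected gradient descent in a canonical form, under a condition on the teacher's poles that extra states can relax. Allen-Zhu et al. (2019) treated very wide RNNs on finite data. Cohen-Karlik et al. (2023) characterized the solutions of symmetric networks, assuming that training converges. Recent analyses of the dynamics concern integration or recall tasks, or networks of prescribed low rank (Bordelon et al., 2025; Vastola and Rajan, 2026; Qian and Pehlevan, 2026; Ger and Barak, 2026).

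For feedforward linear networks, convergence proofs combine a conservation law, the Łojasiewicz inequality and saddle avoidance (Bah et al., 2022; Chitour et al., 2023). We follow this outline. We also use the classical fact that a critical point of the teacher's order is the teacher itself (Söderström and Stoica, 1982; Baratchart and Olivi, 1998). Recurrence adds an obstacle: the loss does not prevent a weakly connected mode from reaching the unit circle, where the flow ceases to exist. With several inputs and outputs, the residual error is rank deficient near the end of learning, so such a mode can drift almost freely. Our main technical contribution is a barrier function that rules this out.

Our main findings are:

1. From almost every small initialization, BPTT converges to the teacher at every width that can represent it. This covers every full-rank teacher and almost every teacher of any dimensions (Theorem 3.5).
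2. For full-rank teachers, and almost every teacher with several inputs or outputs, all plateaus are crossed in time $O(\log(1/\varepsilon))$ with high probability. Here $\varepsilon$ is the initialization scale.
3. If the teacher is mode-aligned, the solution approaches a data-aligned network, even when eigenvalues or gains repeat (Corollary 3.6).
4. The convergence theorem is false for one-step tBPTT, even for fully observed teachers (Theorem 3.7).

## 2. Methods

### 2.1 Student-Teacher Model

We use the model of Williams et al. (2026). A student $\theta=(A,W,B)$ of width $n$ obeys
$$h_{t+1}=Wh_t+Bx_t,\qquad y_t=Ah_t,$$
with white Gaussian input $x_t\in\mathbb R^m$ and output $y_t\in\mathbb R^o$. Its transfer function is
$$G(z)=A(I-zW)^{-1}B=\sum_{t\ge0}G_tz^t,\qquad G_t=AW^tB.$$
A network is *stable* if $\rho(W)<1$, and *minimal* if no narrower network has the same $G$. Let $\Omega$ be the set of stable students. A change of basis $T\cdot\theta=(AT^{-1},TWT^{-1},TB)$ preserves $G$, and any two minimal realizations are related in this way.

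The teacher $(A_\star,W_\star,B_\star)$ is stable and minimal, of order $n_\star\ge1$. It is *full-rank* if $\operatorname{rank}A_\star=\operatorname{rank}B_\star=n_\star$. This places no restriction on $W_\star$. It is *mode-aligned* if
$$G_{\star,t}=U\operatorname{diag}(s_iw_i^t)V^\top,$$
where $U,V$ have orthonormal columns, $s_i,w_i$ are real and $s_i\neq0$. Mode-aligned teachers are full-rank.

For long sequences, the expected loss is
$$L(\theta)=\tfrac12\sum_{t\ge0}|E_t|^2,\qquad E=G-G_\star,$$
where $|\cdot|$ is the Frobenius norm. It is a rational function on $\Omega$.

### 2.2 Learning Algorithms

Dots denote derivatives in learning time $\tau$. BPTT is the flow $\dot\theta=-\nabla L$. Define the Gramians by
$$P=WPW^\top+BB^\top,\qquad Q=W^\top QW+A^\top A,$$
$$X=W_\star XW^\top+B_\star B^\top,\qquad Y=W_\star^\top YW+A_\star^\top A.$$
Differentiating the series for $L$ gives
$$\nabla_AL=AP-A_\star X,\quad \nabla_BL=QB-Y^\top B_\star,\quad \nabla_WL=QWP-Y^\top W_\star X. \tag{1}$$
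The Gramian equations then give
$$J:=QP-Y^\top X=(\nabla_WL)W^\top+(\nabla_BL)B^\top. \tag{2}$$

One-step tBPTT is the flow
$$\dot A=-\sum_{t\ge0}E_t(W^tB)^\top,\quad \dot B=-A^\top E_0,\quad \dot W=-A^\top\sum_{t\ge1}E_t(W^{t-1}B)^\top. \tag{3}$$

### 2.3 Balanced Networks

Define
$$\mu(\theta)=A^\top A+W^\top W-BB^\top-WW^\top,$$
and call $\theta$ *balanced* if $\mu(\theta)=0$. The origin is balanced. So is $(0,W,0)$ for any normal $W$, such as a diagonal or scaled orthogonal matrix.

**Lemma 2.1.**

(i) *BPTT conserves $\mu$.*

(ii) *In a suitable orthonormal basis, a balanced network is a direct sum $\theta_{\min}\oplus(0,N,0)$, with $\theta_{\min}$ minimal and $N$ normal.*

(iii) *A balanced minimal network has the least norm among minimal realizations of its transfer function. It is unique up to an orthogonal change of basis.*

(iv) *Each set $\{\theta\in\Omega:L<c,\ |\mu|<c\}$ is bounded. For some $\alpha>0$, any piece of trajectory in it along which $L$ falls by $\Delta$ has length $O(\Delta^\alpha)$, uniformly.*

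Parts (ii) and (iii) belong to the theory of Kempf and Ness (1979), applied to linear systems by Helmke (1993). Appendix B gives short proofs.

## 3. Results

### 3.1 Fixed Points

A minimal fixed point is a subnetwork of the teacher. This is the optimal projection property of Wilson (1970) and Hyland and Bernstein (1985).

**Lemma 3.1.** *Let $(A,W,B)$ be a minimal fixed point of BPTT, of width $k\ge0$. Then $k\le n_\star$, and in a suitable basis for the teacher,*
$$A_\star=[A\ \ A_2],\quad W_\star=\begin{bmatrix}W&W_{12}\\W_{21}&W_{22}\end{bmatrix},\quad B_\star=\begin{bmatrix}B\\B_2\end{bmatrix},\quad X=\begin{bmatrix}P\\0\end{bmatrix},\quad Y=\begin{bmatrix}Q\\0\end{bmatrix}.$$
*In particular, $L=0$ if $k=n_\star$.*

The outgoing and incoming weights of the unlearned teacher neurons, and the residual, are
$$C=\begin{bmatrix}W_{12}\\A_2\end{bmatrix},\qquad D=[W_{21}\ \ B_2],\qquad H=G_\star-G.$$
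Call a teacher *regular* if each minimal fixed point with $k<n_\star$ satisfies one of (R1a), (R1b) and one of (R2a), (R2b).

- **(R1a)** $C$ is injective and $D$ is surjective.
- **(R1b)** $H(z)$ has rank $\min(m,o)$ whenever $|z|=1$.
- **(R2a)** There is no complex $|\lambda|<1$ with $\operatorname{range}D\subset(I-\lambda W_{22})\ker C$.
- **(R2b)** $m=o=1$, and $G$ is a nondegenerate critical point among transfer functions of order $k$. The zeros of $H$ in the unit disk are simple, apart from zeros of order exactly two at the eigenvalues of $W$.

**Proposition 3.2.** *Every full-rank teacher is regular. For all $m,o,n_\star$, almost every teacher is regular. Condition (R2a) holds at all these fixed points for every full-rank teacher, and for almost every teacher if $mo\ge2$.*

### 3.2 Stability

Learning could fail by stopping at a non-optimal fixed point, or by making the student unstable. The next two results exclude these outcomes. They are proved in Appendices D and E.

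**Proposition 3.3.** *Let the teacher be regular and $n\ge n_\star$. Each balanced fixed point with $L>0$ has a neighbourhood such that only a null set of initializations converges to points of that neighbourhood. If its minimal part satisfies (R2a), its Hessian has a negative eigenvalue.*

**Proposition 3.4.** *Let the teacher be regular. Each balanced point of $\Omega$ has a neighbourhood whose BPTT trajectories all remain in one compact subset of $\Omega$.*

The mechanism is that a slow mode of appreciable strength is pushed away from the unit circle by its own output variance. A weaker one moves too slowly to reach the circle along a path of finite length. The proof makes this precise for clusters of modes, including Jordan blocks.

### 3.3 Convergence

**Theorem 3.5.** *Let the teacher be regular, as every full-rank teacher and almost every teacher is. Let $n\ge n_\star$.*

(i) *There is an open set $\mathcal U\subset\Omega$, containing the origin and every other balanced point of $\Omega$, with the following property. From almost every $\theta_0\in\mathcal U$, BPTT exists for all time and converges to a stable network $\theta_\infty$ with $G=G_\star$.*

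(ii) *Suppose also that (R2a) holds at every minimal fixed point with $k<n_\star$. Draw the entries of $\theta_0$ independently from $\mathcal N(0,\varepsilon^2)$. There is a constant $c$, depending on the teacher and $n$, such that for all small $\varepsilon$, with probability at least $1-\varepsilon$,*
$$L(\theta(\tau))\le c/\tau\qquad\text{for all }\tau\ge c\log(1/\varepsilon).$$
*If $n=n_\star$, the bound improves to $e^{-\tau/c}$.*

The width condition is sharp, since a narrower student cannot represent the teacher. The proof is in Appendix F.

### 3.4 Representation Structure of Solutions

Let $\theta_b$ be the teacher's balanced minimal realization.

**Corollary 3.6.** *As $\theta_0\to0$ outside the null set of Theorem 3.5(i), the distance from $\theta_\infty$ to*
$$\{O\cdot(\theta_b\oplus(0,N,0)):\ O\text{ orthogonal},\ N\text{ normal}\}$$
*tends to zero. For a mode-aligned teacher,*
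$$\theta_b=\Big(U\operatorname{diag}\big(\operatorname{sgn}(s_i)\sqrt{|s_i|}\big),\ \operatorname{diag}(w_i),\ \operatorname{diag}\big(\sqrt{|s_i|}\big)V^\top\Big).$$

The student thus ends with one orthogonal mode for each teacher mode, and its surplus dimensions are disconnected. For BPTT, this proves that the alignment observed numerically by Williams et al. (2026) does emerge.

### 3.5 Truncation Beyond the Data-Aligned Regime

**Theorem 3.7.** *For every $M>0$ there is a nonempty open set of full-rank teachers with $m=o=n_\star=2$ and $|W_\star|<14$ for which the following holds. From almost every sufficiently small initialization, one-step tBPTT at width $n=2$ does not converge to a point of zero loss. At any width $n>2$, it does not converge to such a point with $|W|\le M$.*

BPTT learns every one of these teachers. Truncation changes the conservation law, and the exact solutions compatible with the new law are linearly unstable (Appendix G).

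## 4. Discussion

Data alignment is not needed for BPTT to succeed, and for mode-aligned teachers it is a consequence of learning. The teachers in Theorem 3.7 are fully observed, and their eigenvalues can be taken near $1/2$. The failure of truncation therefore requires neither hidden dimensions nor long timescales. This supports the suggestion of Williams et al. (2026) that interacting modes create a need for temporal credit assignment.

Our results concern white inputs, infinite data and continuous learning time, and the constants are not explicit. Corollary 3.6 describes the endpoint of learning and does not say that the path stays aligned. We leave open non-regular teachers, strongly unbalanced initializations, and the convergence of other local rules such as RFLO and e-prop.

## References

- Achour, E. M., Hryniewicz, U. L., Westdickenberg, M. (2025). Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
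- Allen-Zhu, Z., Li, Y., Song, Z. (2019). On the convergence rate of training recurrent neural networks. *NeurIPS*.
- Bah, B., Rauhut, H., Terstiege, U., Westdickenberg, M. (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11.
- Baratchart, L., Olivi, M. (1998). Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constr. Approx.* 14.
- Bordelon, B., Cotler, J., Pehlevan, C., Zavatone-Veth, J. A. (2025). Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754.
- Chitour, Y., Liao, Z., Couillet, R. (2023). A geometric approach of gradient descent algorithms in linear neural networks. *Math. Control Relat. Fields* 13.
- Cohen-Karlik, E., Menuhin-Gruman, I., Giryes, R., Cohen, N., Globerson, A. (2023). Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*.
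- Ger, Y., Barak, O. (2026). Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.
- Hardt, M., Ma, T., Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR* 19.
- Helmke, U. (1993). Balanced realizations for linear systems: a variational approach. *SIAM J. Control Optim.* 31.
- Hyland, D. C., Bernstein, D. S. (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Control* 30.
- Kempf, G., Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Kurdyka, K., Mostowski, T., Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- Proca, A. M., Dominé, C. C. J., Shanahan, M., Mediano, P. A. M. (2025). Learning dynamics in linear recurrent neural networks. *ICML*.
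- Qian, W., Pehlevan, C. (2026). Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.
- Saxe, A. M., McClelland, J. L., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.
- Shilnikov, L. P., Shilnikov, A. L., Turaev, D. V., Chua, L. O. (1998). *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Söderström, T., Stoica, P. (1982). Some properties of the output error method. *Automatica* 18.
- Vastola, J. J., Rajan, K. (2026). A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.
- Williams, E., Payeur, A., Lajoie, G. (2026). Dynamics and representation structure of local approximations to gradient-based learning in linear recurrent neural networks. *ICML*; arXiv:2606.00243.
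- Wilson, D. A. (1970). Optimum solution of model-reduction problem. *Proc. IEE* 117.

## Appendix A. Notation and Cited Results

For operators, $|\cdot|$ is the Hilbert–Schmidt norm. For power series, $\langle f,g\rangle=\sum_t\operatorname{tr}f_t^\top g_t$, with norm $\|f\|_2$, and $\|f\|_\infty=\max_{|z|=1}|f(z)|$. We write $u\lesssim v$ for $u=O(v)$. Semicolons stack blocks vertically. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**(F1)** Let $f$ be $C^1$ and semialgebraic on a bounded open set. Then $f$ has finitely many critical values. There are $c,\rho>0$ and $\alpha<1$ with $|\nabla f|\ge c|f|^\alpha$ wherever $0<|f|<\rho$ (Kurdyka, 1998).

**(F2)** For a $C^2$ vector field, only a null set of points converges to equilibria whose linearization has an eigenvalue with positive real part. This is the centre-stable manifold theorem (Shub, 1987, Theorem III.7), applied to a countable cover.

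**(F3)** If a nonconstant trajectory of an analytic gradient flow converges to $\theta_\infty$, then $(\theta-\theta_\infty)/|\theta-\theta_\infty|$ converges (Kurdyka et al., 2000).

**(F4)** Consider an equilibrium of a smooth vector field with no eigenvalue of positive real part. It has a local centre manifold of any prescribed finite smoothness, containing all nearby equilibria. There is a local $C^1$ submersion onto this manifold that fixes it and maps trajectories to trajectories (Shilnikov et al., 1998, Section 5.1).

## Appendix B. Balanced Networks

We prove Lemma 2.1.

(i) Put $D_Z\theta=(-AZ,\ ZW-WZ,\ ZB)$. Invariance of $L$ under changes of basis gives $\langle\nabla L,D_Z\theta\rangle=0$. For symmetric $Z$, the map $D_Z$ is self-adjoint and $\operatorname{tr}(Z\mu)=-\langle\theta,D_Z\theta\rangle$. Hence $\operatorname{tr}(Z\dot\mu)=0$.

(ii) Let $\Pi$ be the orthogonal projector onto a real or complex $W$-invariant subspace. Then $\operatorname{tr}(\Pi\mu)=0$ reads
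$$|A\Pi|^2=|\Pi B|^2+|\Pi W(I-\Pi)|^2. \tag{4}$$
For the unobservable subspace, the left side vanishes. This subspace therefore splits off as $(0,N,0)$, and balance makes $N$ normal. The remainder is observable. By the transposed argument it is also controllable, hence minimal.

(iii) Write $T=Oe^Z$ with $O$ orthogonal and $Z$ symmetric. The function $s\mapsto|e^{sD_Z}\theta|^2$ is convex, and strictly so unless $D_Z\theta=0$. Its derivative vanishes at balanced points. Both claims follow.

(iv) Suppose $|\theta_j|\to\infty$ in this set. By homogeneity, a limit of $\theta_j/|\theta_j|$ is balanced and has $G=0$ and $\rho(W)=0$. By (ii) it is zero, a contradiction.

Now apply (F1) to $L-u$ for each $u\in[0,c]$, and take a finite subcover of $[0,c]$. The length $\int dL/|\nabla L|$ is at most a constant times $\sum_i\int|L-u_i|^{-\alpha_i}dL$. This gives the bound. ∎

## Appendix C. Fixed Points

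**Proof of Lemma 3.1.** Minimality makes $P$ and $Q$ invertible. Put $V=XP^{-1}$ and $U=YQ^{-1}$. By (1) and (2),
$$U^\top V=I,\quad U^\top W_\star V=W,\quad U^\top B_\star=B,\quad A_\star V=A.$$
Take as basis the columns of $V$, followed by a basis of $\ker U^\top$. ∎

**Proof of Proposition 3.2.** For a full-rank teacher, $A_2$ is injective and $B_2$ is surjective. This gives (R1a) and (R2a).

For genericity, fix $k<n_\star$ and put $l=n_\star-k$. The lower blocks of the equations for $Y$ and $X$ are
$$[W^\top Q\ \ A^\top]\,C=0,\qquad D\,[PW^\top;B^\top]=0. \tag{5}$$
Both bracketed matrices have rank $k$, by the equations for $Q$ and $P$. So the solutions are $C=N_L\tilde A$ and $D=\tilde BN_R$, where $N_L$ has $o$ independent columns and $N_R$ has $m$ independent rows. The matrices $\tilde A$, $W_{22}$ and $\tilde B$ are free.

Teachers in block form satisfying (5) therefore make up a semialgebraic set of dimension $k^2+l^2+n_\star(m+o)$. Conditions (R1a), (R1b) and (R2a) are semialgebraic and invariant under $GL_k\times GL_l$. Suppose one of them holds for generic $(\tilde A,W_{22},\tilde B)$, for each $(A,W,B)$. The $GL_{n_\star}$-orbit of its failure set then has dimension less than $n_\star^2+n_\star(m+o)$, and is null. It thus suffices to treat generic $(\tilde A,W_{22},\tilde B)$.

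*Conditions (R1).* By transposition, assume $m\le o$. If $l\le m$, then (R1a) is generic. Otherwise consider
$$R(z)=\begin{bmatrix}I-zW_{22}&-\tilde B\\ \tilde A&0\end{bmatrix}.$$
The determinant of its first $l+m$ rows is a real polynomial of degree at most $l-m$. A root on the unit circle forces its resultant with its reversal to vanish. This resultant is not identically zero, as $W_{22}=0$ shows. So generically $R(z)$ is injective for all $|z|=1$.

Suppose $H(z)u=0$ with $|z|=1$. Put
$$x=(I-zW_\star)^{-1}B_\star u,\quad p=(I-zW)^{-1}Bu,\quad w=x_1-p,\quad w'=Ww+W_{12}x_2.$$
Then $w=zw'$ and $Aw+A_2x_2=0$. By (5), $W^\top Qw'=Qw=zQw'$, so stability gives $w'=w=0$. Hence $Cx_2=0$ and $(I-zW_{22})x_2=D[zp;u]$.

Injectivity of $R(z)$ now gives $N_R[zp;u]=0$. That is, $zp=PW^\top q$ and $u=B^\top q$ for some $q$. Then $p=zWp+Bu=Pq$, so $W^\top q=zq$. Thus $q=0$ and $u=0$, which proves (R1b).

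*Condition (R2a), for $mo\ge2$.* If it fails at $\lambda$, then every entry of $\tilde A\operatorname{adj}(I-\lambda W_{22})\tilde B$ vanishes. These are polynomials in $\lambda$ of degree less than $l$. Two entries in one row or column equal $1$ and $\lambda^{l-1}$ for a suitable delay line. So generically they have no common root.

*Condition (R2b), for $m=o=1$.* Write $G=p/q$ with $q=\det(I-zW)$, and likewise $G_\star=p_\star/q_\star$. Let $\chi=\det(zI-W)$. The tangent space at $G$ to the transfer functions of order $k$ is $\{s/q^2:\deg s<2k\}$. A function is orthogonal to it exactly when it is divisible by $\chi^2$. So $G$ is critical exactly when
$$p_\star q-pq_\star=\chi^2r,\qquad\deg r<l.$$
The triples $(p,q,r)$ for which $\chi r$ is not squarefree have dimension less than $2k+l$. Given a triple, two solutions $(p_\star,q_\star)$ differ by $(ps,qs)$ with $s(0)=0$ and $\deg s\le l$. The condition on zeros therefore fails only on a set of dimension less than $2k+2l=2n_\star$, which is null among teacher transfer functions.

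Finally, teacher variations $s/q_\star^2$ realize every residue modulo $\chi^2$. They therefore project onto the whole tangent space at $G$. By parametric transversality, all critical points are nondegenerate for almost every teacher. ∎

## Appendix D. Saddles

We prove Proposition 3.3. Write the fixed point as $\bar\theta=(A,W,B)\oplus(0,N,0)$. Its minimal part is a fixed point of width $k<n_\star\le n$, so $N$ is nonempty. If $\bar\theta$ is a strict saddle, so are all nearby fixed points, and (F2) applies. Assume instead that its Hessian is positive semidefinite.

### D.1 Condition (R2a) fails

Add weights $v_1$ from the first block to the second, and $v_2$ from the input to the second. This leaves $G$ unchanged, so these directions lie in the kernel of the Hessian. The new blocks $p$ of $P$ and $x$ of $X$ satisfy
$$p=W(pN^\top+Pv_1^\top)+Bv_2^\top,\qquad x=W_\star(xN^\top+Xv_1^\top)+B_\star v_2^\top.$$
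By (1), the gradients in the outgoing weights of the second block are $Ap-A_\star x$ and $QWp-Y^\top W_\star x$. They are linear in $v$, so they vanish for all real $v$, and hence for all complex $v$.

Multiply on the right by an eigenvector of $N^\top$ with eigenvalue $\lambda$. Then $p$ and $x$ become vectors, and $v_1^\top,v_2^\top$ become arbitrary vectors $u_1,u_2$. For $w=x_1-p$, Lemma 3.1 gives
$$w=\lambda(Ww+W_{12}x_2),\qquad Ww+W_{12}x_2=0,\qquad Aw+A_2x_2=0.$$
Hence $w=0$, $Cx_2=0$ and
$$(I-\lambda W_{22})x_2=D[\lambda p+Pu_1;\,u_2].$$
Any vector $[q;u_2]$ can appear on the right: take $p=Wq+Bu_2$ and $u_1=P^{-1}(q-\lambda p)$. So (R2a) fails. This proves the last assertion of the proposition, and leaves only the case (R2b).

### D.2 Local form under (R2b)

By the same reasoning, the Hessian pairing between incoming and outgoing weights of the second block vanishes. Let $\lambda$ be an eigenvalue of $N$.

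Connecting its eigenvector to the input and output changes $G$ by a multiple of $(1-\lambda z)^{-1}$, so $H(\lambda)=0$. Suppose $\lambda$ were also an eigenvalue of $W$. Coupling the two eigenvectors would change $G$ at second order by a nonzero multiple of $z^2(1-\lambda z)^{-3}$. That would force $H''(\lambda)=0$, contrary to (R2b). So the eigenvalues of $N$ are simple zeros of $H$, and none is an eigenvalue of $W$.

Split the second block into real or complex spaces on which $N$ acts as distinct scalars $\lambda_j$ with $\operatorname{Im}\lambda_j\ge0$. Give the $j$th space recurrent matrix $\lambda_jI+X_j$, input vector $b_j$ and readout $\operatorname{Re}(a_j^\top\,\cdot\,)$. Let $x$ collect all the $(a_j,X_j,b_j)$. Let $y\in\mathbb R^{2k}$ parametrize a slice transverse to the orbit of the minimal part.

These directions complement the tangent space to the orbit of $\bar\theta$. Indeed, changes of basis produce every recurrent coupling between blocks with disjoint spectra, and a complement of the commutant of $N$. Adding coordinates $\gamma$ for changes of basis gives a chart $(\gamma,x,y)$ in which $L$ is independent of $\gamma$, and
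$$L=L(\bar\theta)+\tfrac12y^\top Sy+\varphi(x)+O(|y|^3+|y||x|^2+|x|^4),$$
$$\varphi(x)=-\sum_j\operatorname{Re}\big(H'(\lambda_j)\,a_j^\top X_jb_j\big).$$
Here $S\succ0$ by nondegeneracy. For $x\ne0$, the matrix $\nabla^2\varphi(x)$ is nonzero and has zero diagonal. It therefore has a negative eigenvalue.

By (F4), it suffices to prove the claim within a centre manifold $y=h(\gamma,x)$. This manifold contains the equilibria $(\gamma,0,0)$, and at each of them it is tangent to the Hessian's kernel $\{y=0\}$. So $h=O(|x|^2)$, and the restriction of $L$ is $L(\bar\theta)+\varphi(x)+O(|x|^4)$. Nearby equilibria with $x\neq0$ are thus strict saddles.

The restricted flow is the gradient flow of the induced metric, so
$$\dot x=-M(\gamma)\nabla\varphi(x)+O(|x|^3),\qquad\dot\gamma=O(|x|^2),\qquad M(\gamma)\succ0. \tag{6}$$

### D.3 Blow-up

It remains to treat trajectories with $x\ne0$ and $x\to0$. We use a blow-up, as in Achour et al. (2025). Fact (F3) replaces their assumption that critical directions are isolated.

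The limiting secant in (F3) is orthogonal to the orbit $\{x=y=0\}$. Indeed, $\langle\dot\theta,D_Z\theta\rangle=0$ gives
$$|\langle\theta(\tau)-\theta_\infty,D_Z\theta_\infty\rangle|\lesssim\sup_{\tau'\ge\tau}|\theta(\tau')-\theta_\infty|\int_\tau^\infty|\dot\theta|,$$
and there are arbitrarily large $\tau$ at which the supremum is attained at $\tau'=\tau$. Consequently $\omega=x/|x|$ converges.

Write $x=r\omega$ and divide (6) by $r$. The resulting vector field extends to a $C^2$ field across $r=0$. Since $|\dot r|\lesssim r^2$ and $r\to0$, the new time tends to infinity. The trajectory therefore converges to an equilibrium $(\gamma,0,\omega)$. There $M\nabla\varphi(\omega)=\kappa\omega$, with $\kappa\ge0$ because $r\to0$.

The linearization along the invariant sphere is the map induced by $\kappa I-M\nabla^2\varphi(\omega)$ on the quotient by $\omega$. The matrix $M\nabla^2\varphi(\omega)$ has a negative eigenvalue, by Sylvester's law of inertia. Its eigenvalue on $\omega$ is $2\kappa\ge0$, so the negative one survives in the quotient. The linearization thus has a positive eigenvalue, and (F2) completes the proof. ∎

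## Appendix E. The Student Remains Stable

We prove Proposition 3.4. Sections E.1–E.5 show that no balanced trajectory converges to $\partial\Omega$. Section E.6 passes to neighbourhoods.

### E.1 The barrier

By Lemma 2.1, a balanced trajectory has finite length and a limit $\bar\theta$, reached in finite or infinite time. Suppose $\bar\theta\in\partial\Omega$. Its impulse response is square summable by Fatou's lemma, so its minimal part is stable. Hence
$$\bar\theta=\bar\theta_1\oplus(0,O,0),$$
with $\bar\theta_1$ stable and balanced, and $O$ orthogonal of size $d\ge1$.

For $\theta$ near $\bar\theta$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues near the circle. Let $\Pi$ project orthogonally onto their invariant subspace. Define
$$\beta=|A\Pi|,\qquad\delta=\sum_i(1-|\lambda_i|^2),\qquad\Psi=d-|W\Pi|^2+d\beta^2,\qquad\nu=|\nabla L|.$$
The function $\Psi$ is analytic near $\bar\theta$, and $\beta,\delta,\Psi\to0$ along the trajectory. From now on, $\theta$ is a point of the trajectory sufficiently near $\bar\theta$, and constants do not depend on it.

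Apply (4) to the invariant flag of a complex Schur form of $W$ on the range of $\Pi$. The off-diagonal entries of each row have squared sum at most $\beta^2$. So $|W\Pi|^2\le d-\delta+(d-1)\beta^2$, and $\Psi\ge\delta>0$. We will prove
$$\dot\Psi\ge-O(\delta\nu). \tag{7}$$
Then $\log\Psi$ falls by at most a constant times the length of the trajectory, which contradicts $\Psi\to0$.

In an orthonormal basis adapted to $\Pi$ and depending continuously on $\theta$,
$$A=[A_1'\ \ a],\qquad W=\begin{bmatrix}W_1&0\\F&\Lambda\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\b'\end{bmatrix}.$$
By (4), $|a|^2=|b'|^2+|F|^2=\beta^2$. The spectra of $\Lambda$ and $W_1$ are separated, so $\Lambda Z-ZW_1=F$ has a solution $Z=O(\beta)$.

The change of basis $T=\begin{bmatrix}I&0\\Z&I\end{bmatrix}$ turns $\theta$ into $\theta_1\oplus(a,\Lambda,b)$. Here $\theta_1=(A_1,W_1,B_1)$, $A_1=A_1'-aZ$ and $b=b'+ZB_1=O(\beta)$. Put
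$$\ell=a(I-z\Lambda)^{-1},\qquad r=(I-z\Lambda)^{-1}b,\qquad g=ar=\ell b.$$
In this appendix, $H$ is $G_\star$ minus the transfer function of $\theta_1$. Then $E=g-H$, and $\|g\|_2\lesssim1$ because $L$ is bounded.

### E.2 Estimates for slow sequences

Let $\mathcal O_2=[a;a\Lambda;\dots]$ and $\mathcal C_2=[b\ \ \Lambda b\ \cdots]$. The Hankel matrix of $g$ is $\mathcal H=\mathcal O_2\mathcal C_2$. Put
$$\sigma^2=|\mathcal H|^2=\sum_t(t+1)|g_t|^2.$$
The range of $\mathcal O_2$ is invariant under the backward shift $S$, whose eigenvalues there are among the $\lambda_i$. On this range, the evaluation $e:f\mapsto f_0$ satisfies $e^*e=I-S^*S$. Schur's inequality gives $|e|^2\le\delta$. Therefore
$$|f_t|\le\sqrt\delta\,\|f\|_2\qquad\text{for all }t\text{ and all }f\in\operatorname{range}\mathcal O_2. \tag{8}$$
We also have
$$\|g\|_2\le\sqrt\delta\,\sigma,\qquad\|g\|_\infty\lesssim\sigma,\qquad\beta^2\lesssim\delta\,\|\ell a^\top\|_\infty. \tag{9}$$
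The first inequality holds because $\|g\|_2=|e\mathcal H|$. For the second, the $g_t$ fill two block diagonals of $\mathcal H$. So $\sum|g_t|$ is at most a constant times its nuclear norm, which is at most $\sqrt d\,\sigma$.

For the third, let $f=\ell a^\top$. Its Hankel matrix has range inside that of $\mathcal O_2$, and operator norm at most $\|f\|_\infty$. Hence $|aa^\top|=|f_0|\le\sqrt\delta\|f\|_2\le\delta\|f\|_\infty$.

### E.3 Consequences of balance

For $|z|=1$ and any complex matrix $v$, the equation $\mu=0$ gives
$$|Av|^2+|(I-zW)v|^2=|B^\top v|^2+|(I-\bar zW^\top)v|^2. \tag{10}$$
Work in the orthonormal basis above, and put $\omega(z)=|g(z)|+\beta$. For $v=[0;r]$, the left side is $|g|^2+|b|^2$. Hence
$$|F^\top r|+|\Lambda^\top r-zr|\lesssim\omega. \tag{11}$$
For $v=(\ell[Z\ \ I])^*$, the right side is $|g|^2+|a[Z\ \ I]|^2$. The first block of $(I-zW)v$ is $(I-zW_1)(\ell Z)^*$, and $Av=A_1'(\ell Z)^*+a\ell^*$. Hence
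$$|\ell Z|+|\ell a^\top|\lesssim\omega. \tag{12}$$

### E.4 Differentiating the barrier

A variation $\Delta W$ tilts the invariant subspace to the range of $[\Xi;I]$, where $\Xi\Lambda-W_1\Xi=\Delta W_{12}$. This frame is orthonormal to first order, and
$$\Delta\Lambda=\Delta W_{22}+F\Xi,\qquad\Delta a=\Delta A_2+A_1'\Xi.$$
So $\xi=-\frac12\nabla\Psi$ has three nonzero blocks: $\Lambda$ in position $W_{22}$, $-d\,a$ in position $A_2$, and $\Gamma$ in position $W_{12}$. The last solves
$$\Gamma\Lambda^\top-W_1^\top\Gamma=F^\top\Lambda-d\,A_1'^\top a,$$
so $\Gamma=O(\beta)$. Multiply this equation on the right by $r$, and use (11) and $\Lambda r=\bar z(r-b)$. This gives $(zI-W_1^\top)\Gamma r=O(\omega)$, so $|\Gamma r|\lesssim\omega$ on the circle.

Let $\ell_1=A_1(I-zW_1)^{-1}$ and $r_1=(I-zW_1)^{-1}B_1$, which are bounded on the closed disk. The derivative of $G$ along $\xi$ is
$$G_\xi=\big[\ell-(d+1)a+z(\ell_1+\ell Z)\Gamma\big](r-Zr_1).$$
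On the circle, the preceding bounds give
$$G_\xi=\ell r+O\big((1+|g|)\,\omega\big),\qquad \ell r=\sum_t(t+1)g_tz^t.$$
By (9) and $\|g\|_2\lesssim1$,
$$\langle g,G_\xi\rangle\ge\sigma^2-O\big(\beta^2+\|g\|_2^2+\|g\|_\infty\|g\|_2^2\big)\ge\big(1-O(\sqrt\delta)\big)\sigma^2-O(\beta^2).$$
The function $H$ is analytic and bounded on a fixed disk of radius $R>1$, while $G_\xi=O(\beta^2)$ on $|z|=1/R$. Hence $\langle H,G_\xi\rangle=O(\beta^2)$. For some constant $c_0$,
$$\dot\Psi=2\langle E,G_\xi\rangle\ge\sigma^2-c_0\beta^2. \tag{13}$$

If $\sigma^2\ge c_0\beta^2$, then (7) holds. Otherwise $\|g\|_\infty\lesssim\beta$. Then (12) and (9) give $\beta^2\lesssim\delta\beta$, so $\beta\lesssim\delta$. If also $\nu\ge\beta$, then (13) gives (7). We are left with the regime
$$\sigma\lesssim\beta\lesssim\delta,\qquad\nu\le\beta. \tag{14}$$

### E.5 The remaining regime

Now use the block-diagonal realization $\theta_1\oplus(a,\Lambda,b)$. This changes $\nu$ by a bounded factor. In this realization, $\xi$ is $\Lambda$ in position $W_{22}$, plus $O(\beta)$. Thus
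$$\tfrac12\dot\Psi=\operatorname{tr}J_{22}+O(\beta\nu),\qquad \operatorname{tr}J_{22}=\sum_t(t+1)\langle E_t,g_t\rangle=\sigma^2-\langle(zH)',g\rangle.$$
It suffices to prove $\operatorname{tr}J_{22}\ge-O(\delta\nu)$.

We may assume that (14) occurs arbitrarily near $\bar\theta$. Since $|\nabla L(\theta_1)|\lesssim\nu+\|g\|_2$, the limit $\bar\theta_1$ is then a fixed point. Its minimal part satisfies (R1a) or (R1b), where (R1a) holds vacuously if $k=n_\star$.

**Case (R1b).** By transposition, assume $m\le o$. Choose a real matrix polynomial $K_0$ that is a left inverse of the limiting $H$ at each eigenvalue of $O$. Then $(zH)'(K_0H)^{-1}K_0$ is analytic and bounded on a fixed neighbourhood of these eigenvalues. Its Hermite interpolant $K=\sum_{j<d}K^{(j)}z^j$ at the $\lambda_i$ has bounded real coefficients.

The characteristic polynomial of $\Lambda$ divides $(zH)'-KH$. By Cayley–Hamilton,
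$$\langle(zH)',g\rangle=\langle KH,g\rangle=\langle H,\tilde g\rangle,\qquad\tilde g_t=\sum_jK^{(j)\top}g_{t+j}.$$
Here $\tilde g$ is the variation of $G$ under $\Delta a=\sum_jK^{(j)\top}a\Lambda^j=O(\beta)$. Therefore
$$\langle H,\tilde g\rangle=\langle g,\tilde g\rangle-\langle E,\tilde g\rangle=O(\delta\sigma^2+\beta\nu).$$
So $\operatorname{tr}J_{22}\ge-O(\beta\nu)$, which suffices by (14).

**Case (R1a).** Define $\mathcal O_1,\mathcal C_1$ from $\theta_1$ as in E.2. Put $\mathcal O=[\mathcal O_1\ \ \mathcal O_2]$ and $\mathcal C=[\mathcal C_1;\mathcal C_2]$, so that $Q=\mathcal O^\top\mathcal O$ and $P=\mathcal C\mathcal C^\top$. Split $X=[X_1\ \ X_2]$ and $Y=[Y_1\ \ Y_2]$ accordingly. Then $X_1,Y_1=O(1)$ and $X_2,Y_2=O(\beta)$.

By (1) and (2),
$$[A_\star;\,Y_1^\top;\,Y_1^\top W_\star]\,X=[A;\,\mathcal O_1^\top\mathcal O;\,\mathcal O_1^\top\mathcal OW]\,P+O(\nu).$$
At $\bar\theta$, the first matrix is injective, by Lemma 3.1 and the injectivity of $C$. It therefore has a bounded left inverse nearby. Together with the transposed argument, this gives
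$$X=KP+O(\nu),\qquad Y^\top=QK'+O(\nu),$$
where $K=\sum_tc_tAW^t$, $K'=\sum_tW^tBc_t'$ and $\sum_t(|c_t|+|c_t'|)\lesssim1$. In particular, the blocks $K_1,K_1'$ are bounded, and
$$|K_2\mathcal C_2|+|\mathcal O_2K_2'|\lesssim\|g\|_2\le\sqrt\delta\,\sigma.$$

Put $M=I-K'K$, $\mathcal N=\mathcal OM\mathcal C$ and $\mathcal N_1=\mathcal O_1M_{11}\mathcal C_1$. The last estimate gives
$$\mathcal N=\mathcal N_1+\mathcal H+O(\sqrt\delta\,\sigma). \tag{15}$$
Since $QMP=QP-(Y^\top+O(\nu))(X+O(\nu))$ and $\nu\le\beta$, we have $(QMP)_{11}=O(\nu)$ and $(QMP)_{22}=J_{22}+O(\beta\nu)$. Hence
$$\langle\mathcal N,\mathcal N_1\rangle=\operatorname{tr}M_{11}^\top(QMP)_{11}=O(\nu),\qquad\langle\mathcal N,\mathcal H\rangle=\operatorname{tr}J_{22}+O(\beta\nu). \tag{16}$$

On the range of $\mathcal O_1$, the shift is a contraction of dimension at most $n$, with spectral radius bounded away from one. Its powers decay uniformly, so $\sum_t|f_t|\lesssim\|f\|_2$ on that range. Combining this with (8), column by column, gives
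$$|\langle\mathcal N_1,\mathcal H\rangle|\lesssim\sqrt\delta\,\sigma\,|\mathcal N_1|.$$
Now (15) and the first part of (16) give $|\mathcal N_1|\lesssim\sqrt\nu+\sqrt\delta\,\sigma$. The second part then gives
$$\operatorname{tr}J_{22}\ge\tfrac12\sigma^2-O\big(\sigma\sqrt{\delta\nu}+\beta\nu\big)\ge-O(\delta\nu).$$
This proves (7).

### E.6 Nearly balanced initializations

Suppose the proposition fails at a balanced point $\theta^\circ\in\Omega$. By boundedness, there are initial points $\theta_j\to\theta^\circ$ whose trajectories come within $1/j$ of $\partial\Omega$.

Let $\gamma_j(u)$ be the point with loss $u$ on the $j$th trajectory. Extend it to a common interval $[0,c]$ by its two endpoints. By Lemma 2.1(iv), these curves are uniformly Hölder. Along a subsequence they converge uniformly to a curve $\gamma$, and the terminal losses converge to some $u_-$.

The curve $\gamma$ is balanced and meets $\partial\Omega$. It is constant on $[0,u_-]$ and equals $\theta^\circ$ for $u\ge L(\theta^\circ)$. Let $u_*$ be the largest $u$ with $\gamma(u)\in\partial\Omega$. Then $u_-\le u_*<L(\theta^\circ)$.

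For $u$ slightly above $u_*$, we have $L(\gamma(u))=u$, and $u$ is not a critical value. So the equation $\gamma_j'=\nabla L/|\nabla L|^2$ passes to the limit. Thus $\gamma$ traces a balanced trajectory converging to $\partial\Omega$, which we have excluded. ∎

## Appendix F. Convergence

**Proof of Theorem 3.5(i).** Fix a balanced point of $\Omega$. Proposition 3.4 gives a neighbourhood whose trajectories stay in a compact set $\mathcal K\subset\Omega$. They exist for all time and converge to fixed points, by Lemma 2.1(iv).

The non-optimal fixed points in $\mathcal K$ form a compact set, because there are finitely many critical values. Cover the balanced ones by finitely many neighbourhoods from Proposition 3.3. On the remaining ones, $|\mu|$ is bounded below. Since $\mu$ is conserved, shrinking the neighbourhood of initial points makes them unreachable. Almost every trajectory therefore ends with $L=0$. Let $\mathcal U$ be the union of these neighbourhoods, and take a countable subcover. ∎

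**Proof of Theorem 3.5(ii).** Use the neighbourhood of the origin just constructed. For small $\varepsilon$, it contains $\theta_0$ with probability at least $1-\varepsilon^2$.

By (F1), there is $L_0>0$ such that $|\nabla L|\gtrsim L$ on $\mathcal K\cap\{L\le L_0\}$. If $n=n_\star$, the zero set is one orbit of minimal realizations, and the Hessian is nondegenerate transverse to it. In that case we may arrange $|\nabla L|^2\gtrsim L$. It thus suffices to reach $L\le L_0$ in time $O(\log(1/\varepsilon))$.

For small $\mu_0>0$, all fixed points in $\mathcal K'=\mathcal K\cap\{L\ge L_0,\ |\mu|\le\mu_0\}$ are strict saddles. Let $\mathcal S_T$ be the set of points of $\mathcal K'$ that travel a length at most $r$ in time $T$. We claim that, for small fixed $r$, its volume decays exponentially in $T$.

By compactness it suffices to work in small balls. Near a non-critical point, $\mathcal S_T$ is empty for large $T$. At a strict saddle, let $\Pi_-$ project onto the negative eigenspaces of the Hessian, whose eigenvalues are at most $-\kappa<0$. Choose a ball on which the Hessian differs from this one by at most $\kappa/4$. For the difference $\Delta$ of two trajectories in the ball,
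$$q=|\Pi_-\Delta|^2-|(I-\Pi_-)\Delta|^2$$
satisfies $\dot q\ge\kappa q$ whenever $q\ge0$. So the slices of $\mathcal S_T$ parallel to the range of $\Pi_-$ have diameter $O(e^{-\kappa T/2})$. Fubini's theorem proves the claim.

The divergence of the flow is bounded on $\mathcal K$. So, on the event that $\theta_0$ lies in our neighbourhood, $\theta(\tau)$ has density at most $\varepsilon^{-\dim\Omega}e^{O(\tau)}$. Set
$$\tau_0=0,\qquad T_j=c_1\big(\tau_j+\log(1/\varepsilon)\big),\qquad\tau_{j+1}=\tau_j+T_j.$$
For large $c_1$, each event $\theta(\tau_j)\in\mathcal S_{T_j}$ has probability at most $\varepsilon^2$. Outside these events, every interval that starts with $L\ge L_0$ uses length more than $r$. The total length is uniformly bounded, so there are $O(1)$ such intervals. They end by time $O(\log(1/\varepsilon))$. ∎

**Proof of Corollary 3.6.** The limits $\theta_\infty$ lie in $\mathcal K$, have zero loss, and satisfy $\mu(\theta_\infty)=\mu(\theta_0)\to0$. Every accumulation point is therefore a balanced realization of the teacher. Apply Lemma 2.1(ii) and (iii). For a mode-aligned teacher, the displayed network is a balanced minimal realization. ∎

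## Appendix G. One-Step Truncation

We prove Theorem 3.7. The flow (3) satisfies $A^\top\dot A=\dot BB^\top+\dot WW^\top$. It therefore conserves
$$\mu_1=A^\top A-BB^\top-WW^\top.$$
Take
$$W_\star=\begin{bmatrix}4&1\\-49/4&-3\end{bmatrix},\qquad A_\star=B_\star=c\,S^{1/2},\qquad S=\operatorname{diag}(\eta,1).$$
The matrix $W_\star$ has the double eigenvalue $1/2$. We claim that for small $\eta>0$, and then large $c$, every exact realization of width two with $|\mu_1|\le M^2$ is linearly unstable.

**Locating the realizations.** For such a realization, put $\Sigma=AA^\top/c^2$. We have $AB=c^2S$ and $AW=FA$, where $F=S^{1/2}W_\star S^{-1/2}$. Hence
$$\Sigma^2=S^2+c^{-2}F\Sigma F^\top+c^{-4}A\mu_1A^\top=S^2+O(c^{-2}|\Sigma|). \tag{17}$$
So $\Sigma\to S$ uniformly as $c\to\infty$. The flow (3) commutes with orthogonal changes of basis, so we may take $A=c\,\Sigma^{1/2}$. Then $A/c\to S^{1/2}$, $B/c\to S^{1/2}$ and $W\to W_\star$.

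**Linearizing.** At zero loss, the block of the Jacobian taking $\Delta W$ to $\dot W$ has order $c^4$. All other blocks are $O(c^3)$. After division by $c^4$, the surviving block tends to $-\mathcal A$, where
$$\mathcal A(\Delta)=S\sum_{s\ge0}W_\star^s\,\Delta\,P_\eta\,(W_\star^\top)^s,\qquad P_\eta=W_\star P_\eta W_\star^\top+S.$$
Its inverse is $\Delta\mapsto(S^{-1}\Delta-W_\star S^{-1}\Delta W_\star^\top)P_\eta^{-1}$. Therefore
$$\operatorname{tr}\mathcal A^{-1}=\operatorname{tr}S^{-1}\operatorname{tr}P_\eta^{-1}-\operatorname{tr}(W_\star S^{-1})\operatorname{tr}(P_\eta^{-1}W_\star).$$
Direct substitution gives
$$P_0=\frac{16}{27}\begin{bmatrix}5&-16\\-16&53\end{bmatrix},\qquad P_0^{-1}=\frac3{16}\begin{bmatrix}53&16\\16&5\end{bmatrix}.$$
It follows that
$$\lim_{\eta\to0}\eta\operatorname{tr}\mathcal A^{-1}=\frac3{16}(58-4\cdot17)=-\frac{15}8.$$
For small $\eta$, the operator $\mathcal A$ thus has an eigenvalue with negative real part. This proves the claim.

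The identity (17) bounds $A$, and the bound on $\mu_1$ then bounds $B$ and $W$. These bounds are locally uniform in the teacher. By compactness, the claim holds on an open set of teachers. Conservation of $\mu_1$ and (F2) prove the theorem for $n=2$.

**Wider students.** Consider an exact realization with $\mu_1=0$ and $|W|\le M$. The ranges of $W$ and $B$ lie in the two-dimensional range of $A^\top$. So in an orthonormal basis,
$$A=[A_1\ \ 0],\qquad W=\begin{bmatrix}W_1&W_{12}\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}.$$
The network $(A_1,W_1,B_1)$ realizes the teacher, so $W$ is stable. Its own value of $\mu_1$ is $W_{12}W_{12}^\top$, which has norm at most $M^2$.

The flow (3) preserves this form, fixes $W_{12}$, and acts on $(A_1,W_1,B_1)$ as at width two. The realization is therefore linearly unstable.

Finally, $(AA^\top)^2=G_0G_0^\top+A(WW^\top+\mu_1)A^\top$ shows that exact realizations with $|W|\le M$ and $|\mu_1|\le1$ are bounded. By compactness, all those with sufficiently small $|\mu_1|$ are linearly unstable. Conservation of $\mu_1$ and (F2) finish the proof. ∎
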